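\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate,fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\rk}{\mathsf{rk}}
\newcommand{\avg}{\mathsf{avg}}
\newcommand{\suc}{\mathsf{succ}}
\newcommand{\dG}{\mathsf{d_G}}
\newcommand{\dL}{\mathsf{d_L}}
\newcommand{\E}{\mathbb{E}}

\title{Near Stability in Uniformly Random Markets:\\ How Many Swaps Undo the Effect of Competition?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a market with $n$ women, $n+1$ men and uniformly random complete preferences, every stable matching is likely to give the men an average rank of order $n/\ln n$. Without the extra man they can obtain $\ln n$. We determine how much stability must be given up to undo this effect of competition. Our measure is the \emph{near stability} of Chen, Skowron, and Sorge: the number of swaps of adjacent list entries that make a matching stable. The swaps may be chosen with full knowledge of the preferences.

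With high probability, $(\frac12+o(1))\,n\ln n$ swaps are necessary and sufficient to bring the average rank of the matched men down to $C\ln n$, where $C$ is a large constant. With $k\ge1$ extra men and a target rank $r$ between $Ck\ln n$ and $n^{1/2-\varepsilon}$, the number is $(1+o(1))\,kn\ln(\sqrt n/r)$. For $k=n^{\kappa}$ and $r=n^{\alpha}$ with fixed $0\le\kappa<1$, $0<\alpha<1$ and $\alpha\neq\kappa$, we determine both the total number of swaps and the number per agent up to a factor $n^{o(1)}$. The lower bounds rest on an avalanche theorem: a few badly placed men force a large average rank, unless comparably many lists are changed substantially.
\end{abstract}

\section{Introduction}\label{sec:intro}

An instance of \textsc{Stable Marriage}~\cite{GS62} consists of men and women, each of whom ranks the other side. A matching is \emph{stable} if no man and woman would both rather be together than keep what the matching gives them. Stability can be expensive in terms of welfare. To quantify this, Chen, Skowron, and Sorge~\cite{CSS19} call a matching \emph{globally $d$-nearly stable} if $d$ swaps of adjacent list entries make it stable, and \emph{locally $d$-nearly stable} if $d$ swaps per list do. They give a profile in which one swap lowers the sum of all ranks by $\Omega(n^2)$, and they show that the best trade-off between swaps and welfare is hard to approximate in the worst case. This leaves open what the trade-off looks like in a typical market.

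\paragraph{The effect of competition.}
The standard random model contains a striking case of expensive stability. With $n$ men, $n$ women and uniformly random complete lists, the man-optimal stable matching gives the men an average rank of about $\ln n$~\cite{Pit89}. Ashlagi, Kanoria, and Leshno~\cite{AKL17} proved that one extra man raises this to order $n/\ln n$, in \emph{every} stable matching. Since one agent causes the collapse, and since one swap can transform a market, one might expect a few well-chosen swaps to reverse it. We show that about $\frac12 n\ln n$ are needed. The following informal calculation explains the number.

\begin{example}\label{ex:intro}
Suppose that there is one extra man, who is to stay single, and that the other men are to have rank about $r\ll\sqrt n$. A typical woman then has rank about $n/r$. Consider a woman who ranks the single man in position $j\ll n/r$. To keep her from blocking with him, we can give her one of the $j$ men she prefers. The most willing of them ranks her in position about $n/j$, and that many swaps move her to the top of his list. If $j<\sqrt n$, it is cheaper to spend about $\sqrt n$ swaps in her own list first. There is about one woman for each $j$, so the total is about
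\[
\sqrt n\cdot\sqrt n+\sum_{\sqrt n\le j\le n/r}\frac nj\;\approx\; n\ln\frac{\sqrt n}{r}.
\]
For $r$ of order $\ln n$, this is about $\frac12 n\ln n$.\hfill$\diamond$
\end{example}

\paragraph{Our contributions.}
We prove that the simple repair in Example~\ref{ex:intro} is asymptotically optimal, including the leading constant, for $C\ln n\le r\le n^{1/2-\varepsilon}$. We also treat larger imbalances and the other ranges of $r$, where our bounds match up to a factor $n^{o(1)}$ (Theorem~\ref{thm:main}). Table~\ref{tab:summary} gives the results.

\begin{table}[t]
\caption{The number of swaps needed, with high probability, to give the matched men average rank at most $r$. There are $n$ women and $n+k$ men with uniformly random complete lists. Here $\varepsilon>0$ is fixed, $C=2000$, $1\le k\le n^{1-\varepsilon}$, and $C\ln n\le r\le n^{1-\varepsilon}$.}\label{tab:summary}
\medskip\centering
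\begin{tabular}{lll}
\toprule
Target rank & Swaps in total (global) & Swaps per agent (local)\\
\midrule
$Ck\ln n\le r\le\sqrt n$ & $kn\bigl(\ln(\sqrt n/r)+O(\ln^{5/6}n)\bigr)$ & $n^{1/2+o(1)}$\\[.5ex]
$r\ge\max\{k,\sqrt n\}$ & $k\,n^{2+o(1)}/r^2$ & $n^{1+o(1)}/r$\\[.5ex]
$r\le k/C$ & $n^{2+o(1)}/r$ & $n^{1+o(1)}/r$\\
\bottomrule
\end{tabular}
\end{table}

The two notions of near stability behave differently, already for one extra man. A global budget buys welfare gradually: with $c\,n\ln n$ swaps, where $0<c<\frac12$, the best average rank is $n^{1/2-c+o(1)}$. A local budget produces a jump. With $n^{1/2-\varepsilon}$ swaps per agent the average rank stays above $\sqrt n$, whereas $O(\sqrt n\ln n)$ swaps per agent bring it down to $O(\ln n)$. For one extra man we also obtain, up to a factor $n^{o(1)}$, the optimal values of the two egalitarian problems posed in~\cite{CSS19}, for budgets that are a fixed power of $n$ (Corollary~\ref{cor:egal}).

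The lower bounds are the main difficulty. A random market contains many places where one swap suffices to end a chain of rejections, and a planner who sees all preferences may try to steer the chains there. We show that steering opens new chains faster than it ends old ones. To do so, we compare an arbitrary nearly stable matching with exactly stable matchings of thinned markets, one for each scale of ranks. The result is an avalanche (Theorem~\ref{thm:avalanche}) that only large changes to many lists can stop.

\paragraph{Related work.}
For background we refer to the books of Knuth~\cite{Knu76} and of Gusfield and Irving~\cite{GI89}.

First, we discuss random markets. The theorem of Ashlagi, Kanoria, and Leshno was refined by Pittel~\cite{Pit17} and given a shorter proof by Cai and Thomas~\cite{CT19}. Kanoria, Min, and Qian~\cite{KMQ20} study how the effect depends on the length of the lists. These results concern exact stability. The closest work on approximate stability is by Ashlagi, Braverman, and Zhao~\cite{ABZ23}. They determine the shape of the rank distribution in matchings that are stable after deleting a few agents, and they leave other notions of approximate stability open. Under their notion, deleting the one extra man already removes the effect of competition. The influence of a few strategic agents on a random market is studied in~\cite{NNV20,Kup26}.

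Next, we turn to near stability. Chen, Skowron, and Sorge show that the local notion coincides with a notion of Drummond and Boutilier~\cite{DB13}, which bounds the smaller of the two rank gains in a blocking pair. The worst-case complexity of reaching a goal by swaps is studied in~\cite{BBHN21,EGN22}, and the robustness of stable matchings to random swaps in~\cite{BB24}. Worst-case trade-offs between welfare and approximate stability for cardinal utilities appear in~\cite{ADN13,FKS26}.

Finally, we use several classical tools: the coupon-collector analysis of deferred acceptance~\cite{Wil72,Knu76}, the analysis of a single rejection chain~\cite{IM05,AKL17}, and the successor map that underlies rotations~\cite{GI89}. Our comparison of two matchings extends the classical argument that the two sides have opposite preferences over stable matchings~\cite{Knu76}.

\section{Basic Definitions, Notation, and the Random Market}\label{sec:defs}

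Fix $\varepsilon\in(0,\frac12)$ and put $C=2000$. There is a set $W$ of $n$ women and a set $U$ of $n+k$ men, where $1\le k\le n^{1-\varepsilon}$ throughout. We fix a subset $U_0\subseteq U$ of $n$ men and write $\ell=\ln n$. We always assume that $n$ is large. The parameters $k$ and $r$ may depend on $n$, and \emph{w.h.p.} means with probability tending to~$1$.

Each pair $(u,w)\in U\times W$ has two \emph{scores}: $x_{uw}$, given by $u$, and $y_{uw}$, given by $w$. All scores are independent and uniform in $[0,1]$, and agents prefer smaller scores. This defines a uniformly random complete profile $P$. The \emph{rank} $\rk_a(b)$ is the number of agents that $a$ prefers to $b$. Ranks always refer to $P$.

\subsection{Swap Budgets}

The \emph{swap distance} of two orders is the number of pairs that they order differently. It equals the least number of swaps of adjacent entries that turn one into the other.

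\begin{definition}[Near stability, after~\cite{CSS19}]
A \emph{certificate} is a pair $(M,P')$ of a complete profile $P'$ and a matching $M$ that is stable in $P'$. We write $d_a$ for the swap distance between the lists of agent $a$ in $P$ and in $P'$. A matching is \emph{globally $d$-nearly stable} if it has a certificate with $\sum_a d_a\le d$, and \emph{locally $d$-nearly stable} if it has one with $\max_a d_a\le d$.
\end{definition}

In a certificate, all women are matched and exactly $k$ men are single. Let
\[
\avg(M)=\frac1n\sum_{u\text{ matched}}\rk_u(M(u)).
\]
We write $\dG(r)$ and $\dL(r)$ for the least $d$ such that some globally, respectively locally, $d$-nearly stable matching has $\avg(M)\le r$. The \emph{egalitarian cost} of $M$ is the sum of the ranks of all agents' partners, where a single man contributes $n$.

\subsection{Structural Properties}

The first lemma converts between scores and ranks.

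\begin{lemma}\label{lem:regular}
With probability $1-n^{-\omega(1)}$, for every agent $a$ and every interval $I\subseteq[0,1]$, the number of scores given by $a$ that lie in $I$ differs from $n|I|$ by at most $n|I|/\ell+\ell^4$.
\end{lemma}
\begin{proof}
For a fixed agent and interval, the count is binomial with mean $n|I|$ or $(n+k)|I|$. By the Chernoff bound, it deviates from its mean by more than $n|I|/(2\ell)+\ell^4/2$ with probability $e^{-\Omega(\ell^3)}$. Take a union bound over all agents and all intervals with endpoints in $\frac1n\mathbb Z$, and approximate other intervals from inside and outside.
\end{proof}

From now on we assume that the conclusion of Lemma~\ref{lem:regular} holds whenever we reason about a certificate.

Given a certificate, the \emph{cutoff} $c_a$ of a matched agent $a$ is the score that $a$ gives to the agent of rank $\max\{\rk_a(M(a))-d_a,0\}$. The \emph{slack} $s_a\ge0$ is the score that $a$ gives to $M(a)$, minus $c_a$. A single man has cutoff $1$ and slack $0$. We write
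\[
R(t)=\{u\in U: c_u\ge t\}.
\]

\begin{lemma}\label{lem:cutoff}
Every certificate has the following properties.
\begin{enumerate}[(i)]
\item If $x_{uw}<c_u$, then $w\neq M(u)$ and $c_w\le y_{uw}$.
\item $ns_a\le(1+2/\ell)\,d_a+2\ell^4$ for every agent $a$.
\end{enumerate}
\end{lemma}
\begin{proof}
Reversing two entries that are $j$ positions apart takes at least $j$ swaps, because each entry between them must also be reversed with one of the two. Hence an agent $a$ still prefers, in $P'$, everybody with score below $c_a$ to the outcome in $M$. If $x_{uw}<c_u$ and $y_{uw}<c_w$, then $(u,w)$ would block $M$ in $P'$. This proves~(i). At most $d_a$ scores of $a$ lie strictly between $c_a$ and $c_a+s_a$, so (ii) follows from Lemma~\ref{lem:regular}.
\end{proof}

We will often discard the pairs that the women dislike. Given $\beta\in(0,1)$, call $(u,w)$ \emph{admissible} if $y_{uw}\le\beta$. Its \emph{rescaled score} $\tilde y_{uw}$ is $y_{uw}/\beta$ in that case, and $(y_{uw}-\beta)/(1-\beta)$ otherwise.

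\begin{observation}\label{obs:thin}
The rescaled scores are uniform in $[0,1]$. The rescaled scores, the admissibility indicators and the scores $x_{uw}$ are mutually independent.
\end{observation}

The last lemma of this section concerns men-proposing deferred acceptance~(DA). Recall that the set of proposals made by DA does not depend on the order in which the men move~\cite{GI89}. Without special women, bounds of this kind are classical~\cite{Wil72,Pit92}.

\begin{lemma}\label{lem:da}
Consider $n$ men and $n$ women, of whom at least $n/3$ are \emph{ordinary} and the others \emph{special}. Each special woman has a fixed, possibly incomplete list, and she is the first choice of a man on her list, her \emph{escort}. In each man's list the special women have fixed positions, and the ordinary women fill the other positions in uniformly random order. Each ordinary woman ranks all men uniformly at random. All random orders are independent.

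Then DA returns a perfect matching. With probability $1-O(n^{-2})$, ordinary women receive at most $4n\ell$ proposals in total, at most $20\ell$ each, and at most $\ell^3$ from any one man.
\end{lemma}
\begin{proof}
Every special woman ends up matched, since her escort proposes to her. If a man ended up single, then all ordinary women would be matched too, which is impossible.

Let the escorts propose first. Whenever a man reaches a position of an ordinary woman, draw uniformly from the $n'$ ordinary women until one appears who is new to him. The run ends once all of them have been drawn. With probability $1-O(n^{-2})$, this happens within $\lceil 3n'\ell\rceil$ draws, and nobody appears more than $20\ell$ times among these draws. This gives the first two bounds.

For the third, fix a man $u$ and let him enter last. At that moment exactly one woman $w^*$ holds nobody. If she is special, then $u$ is her escort and the run ends at once. Otherwise she has received no proposal, and the first proposal to her ends the run. While $u$ is held by an ordinary woman $w$, each proposal is at least as likely to go to $w^*$ as to $w$. So each acceptance of $u$ by an ordinary woman is final with probability at least $\frac12$, and more than $5\ell$ such acceptances occur with probability $O(n^{-3})$. On the other hand, an ordinary woman with at most $20\ell$ earlier proposals accepts a new one with probability at least $1/(20\ell+1)$. The probability that $u$ makes $\ell^3$ such proposals with at most $5\ell$ acceptances is thus $e^{-\Omega(\ell^2)}$. A union bound over $u$ completes the proof.
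\end{proof}

\section{Constructing Nearly Stable Matchings}\label{sec:upper}

In this section we make Example~\ref{ex:intro} precise.

\begin{theorem}\label{thm:upper}
Let $C\ell\le r\le n^{1-\varepsilon}$. W.h.p.\ the following hold.
\begin{enumerate}[(i)]
\item There is a certificate with $\avg(M)\le r$ in which every woman has rank $O(n\ell/r)$, every $d_a$ is $O(n\ell/r)$, and only $O(\min\{n,kn\ell/r\})$ agents have $d_a>0$.
\item If $Ck\ell\le r\le\sqrt n$, then there is a certificate with $\avg(M)\le r$,
\[
\sum_a d_a\le kn\bigl(\ln(\sqrt n/r)+O(\ell^{5/6})\bigr),\qquad\text{and}\qquad\max_a d_a=O(\ell\sqrt n).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\beta_1=1000\ell/r\le\frac12$. For~(i) put $\beta_0=\beta_1$. For~(ii) put $\beta_0=n^{-1/2}$, and note that then $\beta_0<\beta_1\le1/(2k)$. The men outside $U_0$ will stay single. For each woman $w$ define
\[
g_w=\min_{u\notin U_0}y_{uw},\qquad \beta_w=\min\{\max\{g_w,\beta_0\},\beta_1\}.
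\]
The $g_w$ are independent and have density at most $k$. Call $w$ \emph{special} if $\beta_w<\beta_1$, and \emph{ordinary} otherwise. In case~(i) nobody is special. In case~(ii), w.h.p.\ at most $0.6n$ women are special.

\paragraph{Escorts.}
Go through the special women by increasing $\beta_w$. Among the men $u\in U_0$ who are not yet escorts and have $y_{uw}\le\beta_w$, choose the one with the smallest $x_{uw}$ as the escort of $w$. Call this score $X_w$, and put $X_w=1$ if there is no candidate. If $j$ men of $U_0$ are not yet escorts, then, given the past, $X_w>z$ has probability at most $e^{-j\beta_wz}$.

W.h.p.\ at most $2n/\ell$ women have $g_w\le1/(k\ell)$. Hence, given the $g_w$, the $X_w$ are dominated by independent exponential variables with means $\varphi_w/(n\beta_w)\le3/\sqrt n$. Here $\varphi_w=1+3/\ell$ if $\beta_w\le1/(k\ell)$, and $\varphi_w=3$ otherwise. Taken also over the $g_w$, the sum of these variables has expectation at most
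\[
3k+(1+3/\ell)\,k\ln(\beta_1/\beta_0)+3k\ln\ell
\]
and variance $O(k\ell/\sqrt n)$. So in case~(ii), w.h.p.,
\begin{equation}\label{eq:escorts}
\sum_w X_w\le k\bigl(\ln(\sqrt n/r)+O(\ln\ell)\bigr)\qquad\text{and}\qquad\max_wX_w\le6\ell/\sqrt n .
\end{equation}
In particular, all escorts exist.

\paragraph{The matching.}
Define admissibility with $\beta=\beta_1$, and run DA on the following lists for $U_0\cup W$. A man first lists the woman whom he escorts, if any. He then lists the other special women and the admissible ordinary women by increasing $x$, and finally the inadmissible ordinary women by increasing $x$. A special woman $w$ lists the men with $y_{uw}\le\beta_w$ by increasing $y$. An ordinary woman lists all men by increasing $\tilde y$.

Condition on the $g_w$, on all scores of pairs containing a special woman, and on the positions of the special women in the men's lists. By Observation~\ref{obs:thin} and symmetry, Lemma~\ref{lem:da} applies. Let $M$ be the resulting matching, and let $j_u\le\ell^3$ be the number of proposals of $u$ to ordinary women.

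By the Chernoff bound, w.h.p.\ for all $u$ and all $j\le\ell^3+1$, at least $j$ admissible ordinary women have $x_{uw}\le50(j+\ell)/(n\beta_1)$. So nobody reaches an inadmissible ordinary woman, and $y_{M(w)w}\le\beta_w$ for all $w$. Moreover, $M(u)$ is either escorted by $u$ or has score at most $50(j_u+1+\ell)/(n\beta_1)$. Since $\sum_uj_u\le4n\ell$,
\begin{equation}\label{eq:total}
\sum_{u\in U_0}x_{uM(u)}\le300\ell/\beta_1+\sum_wX_w=0.3\,r+\sum_wX_w .
\end{equation}

\paragraph{The swaps.}
Obtain $P'$ from $P$ as follows. Each escort moves the woman he escorts to the top of his list. Each woman with $g_w<\beta_0$ moves her partner to the top of hers. In $P'$, every woman prefers her partner to all single men. Suppose that $u\in U_0$ prefers $w$ to $M(u)$ in $P'$. Then either $y_{uw}>\beta_w$, or $w$ rejected $u$ for a man with a smaller score. In both cases she prefers $M(w)$. So $M$ is stable in $P'$.

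W.h.p.\ at most $2kn\beta_0$ women have $g_w<\beta_0$. By Lemma~\ref{lem:regular}, each of them uses at most $2n\beta_0$ swaps, every woman has rank at most $2n\beta_1$, and each escort uses $O(\ell\sqrt n)$ swaps. In case~(ii), the women use at most $4kn$ swaps in total.

For sums of ranks we need a finer estimate than Lemma~\ref{lem:regular}. Let $\eta=\ell^{-1/6}$, let $B_{u,i}$ count the scores of $u$ in $[0,i/n]$, and put $E_u=2+\max_i(B_{u,i}-(1+\eta)i)_+$. Then $\rk_u(w)\le(1+\eta)nx_{uw}+E_u$ for all $w$. The Cauchy--Schwarz and Chernoff inequalities give
\[
\E E_u\le2+\sum_{i\ge1}\sqrt i\,e^{-\eta^2i/6}=O(\eta^{-3}),
\]
so $\sum_uE_u\le n\ell^{5/6}$ w.h.p. Now \eqref{eq:escorts} gives the bound on $\sum_ad_a$ in~(ii). Finally, \eqref{eq:total} gives $\avg(M)\le0.4r+\ell$ in case~(i) and $\avg(M)\le0.4r+k\ell+\ell$ in case~(ii). Both are at most $r$.
\end{proof}

\section{Avalanches}\label{sec:avalanche}

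A man with a high cutoff forces some women to obtain good partners. These partners then tend to have high cutoffs themselves. In this section we show that the process cannot be stopped cheaply. We use the parameters
\[
J=\lceil\ell^4\rceil,\qquad L=\exp(\ell^{1/2}),\qquad\Lambda=\exp(\ell^{2/3}).
\]
Every fixed power of $\ell$ is $o(L)$, every fixed power of $L$ is $o(\Lambda)$, and $\Lambda=n^{o(1)}$.

\subsection{Traps in a Sparse Market}

Let $Q$ be the following random profile on $U_0\cup W$. Each man lists $J$ distinct women in a uniformly random way, and each woman ranks the men who list her uniformly at random, all independently. Let $N$ be the outcome of DA on $Q$. By Lemma~\ref{lem:da}, $N$ is perfect with probability $1-O(n^{-2})$, because $Q$ is a truncation of a uniformly random complete profile and $J>\ell^3$. The next definitions refer to this event.

A pair $(u,w)$ is \emph{live} if $u$ lists $w$ and $w$ strictly prefers $u$ to $N(w)$. In that case $u$ has not proposed to $w$, so he lists her after $N(u)$. The \emph{successor} $\suc(u)$ is the first woman on the list of $u$ who forms a live pair with him. Some agents are \emph{marked}. Later, these will be the agents at whom a chain can be ended cheaply.

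\begin{definition}[Trap]\label{def:trap}
A \emph{trap} consists of a nonempty set $R\subseteq U_0$ of \emph{roots}, a set $S\subseteq W$ in which at most $5|R|$ women are \emph{exempt}, and an injection $M$ from the non-exempt women of $S$ to $U_0\setminus R$. We require that $w\in S$ whenever $(u,w)$ is live, $u\in R$, and $w$ is among the first $J/4$ entries of $u$. We also require that every non-exempt $w\in S$ satisfies one of the following.
\begin{enumerate}[(a)]
\item $w$ is marked, or $M(w)$ is marked and lists $w$.
\item $(M(w),w)$ is live, and both $N(M(w))$ and $\suc(M(w))$ belong to $S$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:trap}
Suppose that, given $Q$, the agents are marked independently, each with probability at most $L^{-3}/(3J)$. With probability $1-O(n^{-2})$, the matching $N$ is perfect and every trap with $|R|\le n/L^4$ has $|S|>L|R|$.
\end{lemma}

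The proof counts traps. Steps with $\suc(M(w))=w$ contribute total weight almost exactly one, so long stretches of them cost nothing. Every other step creates a new branch. Apart from the exempt women, each branch has to end at a mark or run into another branch, and both are unlikely.

\begin{proof}
\emph{Step 1: exposing DA.}
Given $Q$, and independently of the marks, let each woman draw independent uniform values in $[0,1]$, one for each man who lists her, and assign them to these men in her order of preference. Given the men's lists, the resulting values $\zeta_{uw}$ are independent and uniform, and they generate the women's lists. Expose the run of DA, including the values of all proposals. Put $\zeta_w=\zeta_{N(w)w}$ and $Z=\sum_w\zeta_w$.

Call the run \emph{good} if $N$ is perfect, each man makes at most $\ell^3$ proposals, and $Z\ge n/(30\ell)$. We may draw in advance the values that each woman will give to her successive proposals. If she receives at most $20\ell$ proposals, then $\zeta_w$ is at least the minimum of her first $\lfloor20\ell\rfloor$ values. These minima are independent, with mean at least $1/(20\ell+1)$. By Lemma~\ref{lem:da} and Hoeffding's inequality, the run is good with probability $1-O(n^{-2})$.

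Condition on a good run. The unexposed parts of the men's lists, together with their values, are independent for different men. Every live pair is unexposed. For each man $u$,
\begin{align}
\Pr[\,j\text{ given women are all among the unexposed entries of }u\,]&\le(J/n)^j,\label{eq:crude}\\
\Pr[\suc(u)=w]&\le\pi_w:=\zeta_w/(Z-J).\label{eq:succ}
\end{align}
The first bound is clear. For the second, extend the list of $u$ randomly to all women. Each woman $w'$ to whom he has not proposed prefers him to $N(w')$ independently with probability $\zeta_{w'}$. Let $X$ be the number of women other than $w$ who do so. Then $\E X\ge Z-J$, and
\[
\Pr[\suc(u)=w]\le\zeta_w\,\E\frac1{1+X}=\zeta_w\int_0^1\E z^X\,dz\le\zeta_w\int_0^1e^{-(1-z)\E X}dz\le\frac{\zeta_w}{\E X}.
\]
Note that $\sum_w\pi_w=1+O(\ell^5/n)$.

Given the earlier entries, each unexposed entry is live with probability at least $(Z-J)/n\ge1/(40\ell)$. So, except with probability $n^{-\omega(1)}$, every man has at least $K=\lceil\ell^2\rceil$ live pairs among his first $J/4$ entries. Also, except with unconditional probability $n^{-\omega(1)}$, every woman is listed by at most $2J$ men. We only count traps that occur together with these two events.

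\medskip\noindent\emph{Step 2: the shape of a trap.}
Take a trap with $\rho=|R|\le n/L^4$ and $|S|\le L\rho\le n/L^3$. Call a woman of $S$ an \emph{end} if she is exempt or satisfies~(a). Any other woman $w\in S$ is \emph{straight} if $\suc(M(w))=w$, and a \emph{fork} otherwise. We define children as follows.
\begin{itemize}
\item The children of a root are the first $K$ women who form live pairs with him.
\item An end has no children.
\item A straight woman $w$ has the one child $N(M(w))$.
\item A fork $w$ has the first child $N(M(w))$ and the second child $\suc(M(w))$.
\end{itemize}
Replace $S$ by the set of descendants of the roots.

A \emph{head} is a child of a root or of a fork. Any other woman in $S$ is the child of exactly one straight woman, since $w\mapsto N(M(w))$ is injective. Hence $S$ splits into \emph{segments}. Each starts at a head and passes from straight women to their children, as long as these are not heads. The last woman of a segment is an exempt end, another end, a fork, or a \emph{link}, that is, a straight woman whose child is a head.

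A \emph{pointer} is an arc from a root, a fork or a link to one of its children. Let $b$, $f$, $q$ and $p$ be the numbers of segments, forks, ends and pointers, and put $m=K\rho+f$. There are $b-f-q$ links, so $p=K\rho+2f+(b-f-q)$. There are at most $K\rho+2f$ heads. Therefore
\begin{equation}\label{eq:euler}
(p-b)+q=m,\qquad b\le2m,\qquad b\le p\le3m.
\end{equation}

Order the roots, and number the segments in the order in which a breadth-first search along the pointers discovers them. The \emph{shape} of the trap records $\rho$, the lengths of the segments, the types of their last women, and the segment to which each pointer leads. For given $\rho$ and $m$, there are at most $\sum_{b\le2m}\binom{\lfloor Lm\rfloor}{b}\le(2L)^{2m}$ choices for the lengths and $4^{2m}$ for the types. There are at most $2^{3m}$ choices for the set of pointers that discover a new segment. The targets of the other $p-b$ pointers can be chosen in at most $b^{p-b}\le(n/L^3)^{p-b}$ ways.

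\medskip\noindent\emph{Step 3: the probability of a shape.}
Fix a shape. Assign distinct men to its roots and distinct women to its other nodes. For each woman $w$ who is not an end, this determines $M(w)$ as the $N$-partner of her first child. We may assume that these men are distinct and are not roots. The assignment then requires the following independent events.
\begin{itemize}
\item If $w$ is not last in her segment, then $\suc(M(w))=w$.
\item If $w$ is a link, then $w$ is an unexposed entry of $M(w)$.
\item If $w$ is a fork, then $w$ and her second child are two different unexposed entries of $M(w)$.
\item The $K$ children of each root are different unexposed entries of that root.
\end{itemize}
By \eqref{eq:crude} and \eqref{eq:succ}, their joint probability is at most $(J/n)^p\prod\pi_w$, where the product is over the women who are not last in their segments.

At least $q-5\rho$ ends are not exempt. Each of them needs her own marked agent among at most $2J+1$ candidates. Given $Q$ and the values $\zeta_{uw}$, this has probability at most $L^{-3(q-5\rho)}$.

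Now sum over all assignments. The roots contribute $n^\rho$, and the last women of the segments contribute $n^b$. All other women together contribute at most $(\sum_w\pi_w)^{n/L^3}\le2$. So the shape occurs with probability at most
\[
2\,n^{\rho}\,J^{p}\,n^{-(p-b)}\,L^{-3(q-5\rho)}.
\]
By \eqref{eq:euler}, the sum over all shapes with given $\rho$ and $m$ is at most
\[
2\,(nL^{15})^{\rho}\,(2L)^{2m}\,4^{2m}\,2^{3m}\,J^{3m}\,L^{-3m}.
\]
Since $\rho\le m/\ell^2$, we have $(nL^{15})^\rho\le2^m$. The expression is therefore $(O(J^3/L))^m\le2^{-m}$. Summing over $m\ge\ell^2$ and $\rho\le m$ gives $n^{-\omega(1)}$.
\end{proof}

\subsection{Relation Between Traps and Cutoffs}

When the men's scores are of order $t$, their ranks are of order $nt$, and the women's ranks are of order $1/t$. A substantial change to a list at this scale thus costs roughly
\[
\lambda(t)=\min\{nt,1/t\}
\]
swaps. The next lemma shows that, in the absence of many such changes, $R(t)$ grows rapidly as $t$ decreases.

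\begin{lemma}\label{lem:step}
Fix $t$ with $\lambda(t)\ge L^5$. With probability $1-O(n^{-2})$, the following holds for every certificate. If $2k\le|R(t)|\le n/L^4$, and at most $|R(t)|$ agents have $d_a\ge\lambda(t)/L^5$, then
\[
|R(t/\ell^{13})|\ge\sqrt L\,|R(t)|.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a thinned market.}
Put $h=2t/J$, $\beta=1/(nh)$, and $\theta=L^{-4}$, and define admissibility with this $\beta<1$. For each man, the expected number of admissible women with $x_{uw}\le z$ is $z/h$. By the Chernoff bound, with probability $1-n^{-\omega(1)}$ every man in $U_0$ has
\begin{itemize}
\item at least $J/4$ admissible women with $x_{uw}<t$,
\item at most $J$ admissible women with $x_{uw}\le t+h$, and
\item a total number $D_u$ of admissible women with $J\le D_u\le2/h$.
\end{itemize}
Let each man in $U_0$ order the admissible women by $x$, then the others by $x$, and list the first $J$. Let each woman rank the men who list her by $\tilde y$. By Observation~\ref{obs:thin}, this profile $Q$ has the distribution used in Lemma~\ref{lem:trap}. For the rest of the proof, lists refer to $Q$. With probability $1-n^{-\omega(1)}$, every woman is listed at most $2J$ times.

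Mark a man with $J\le D_u\le2/h$ if two women on his list have $x$-scores within $\theta h$ of each other. Call such a man \emph{low} if his first entry has $x$-score below $h/\ell^9$. Mark a woman who is listed at most $2J$ times if two of the $\tilde y$-scores on her list are within $\theta$ of each other, or if one is within $\theta$ of $1$.

The order statistics of independent uniform variables are independent of their relative order. So, given $Q$ and the numbers $D_u$, the admissible $x$-scores of $u$ are the order statistics of $D_u$ uniform variables. Likewise, the $\tilde y$-scores on the list of a woman are the order statistics of as many uniform variables as her list has entries. These families are independent for different agents. Consequently, given $Q$, the agents are marked independently, men with probability at most $2J\theta$ and women with probability at most $4J^2\theta$. Thus Lemma~\ref{lem:trap} applies.

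Given $Q$, the men are also low independently, each with probability at most $2/\ell^9$. Call two men \emph{adjacent} if their lists intersect. This graph has degree at most $2J^2$, so it has at most $n(2eJ^2)^j$ connected sets of size $j$. Taking $j=\lceil\ell\rceil$ shows that, with probability $1-n^{-\omega(1)}$, every connected set of low men has size at most $\ell$.

None of these events refers to a certificate. Assume that all of them hold, as well as the conclusion of Lemma~\ref{lem:trap}.

\medskip\noindent\emph{Step 2: a certificate yields a trap.}
Take a certificate as in the statement, and let $\rho=|R(t)|$. Call an agent \emph{loose} if $d_a\ge\lambda(t)/L^5$. By Lemma~\ref{lem:cutoff}(ii), any other agent has $ns_a\le4\ell^4\lambda(t)/L^5$. This gives $s_u\le\theta h$ for men and $s_w\le\theta\beta$ for women.

The roots are $R=R(t)\cap U_0$, so $|R|\ge\rho/2$. A woman is \emph{exempt} if she or her partner in $M$ is loose, or if her partner lies in $R(t)$ or outside $U_0$. There are at most $2\rho+k\le5|R|$ exempt women.

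Say that a man $v$ \emph{presses} a woman $w$ if $x_{vw}<c_v$ and either $v=N(w)$ or $(v,w)$ is live. Let $A$ and $S$ be the smallest sets such that $R\subseteq A$, every woman pressed by a man of $A$ lies in $S$, and $M(w)\in A$ whenever $w\in S$ is not exempt and neither $w$ nor $M(w)$ is marked.

We claim that $R$, $S$ and $M$ form a trap. The condition on the roots holds because their first $J/4$ entries have scores below $t$. Let $w\in S$ be neither exempt nor marked. Let $v\in A$ press her, and put $u=M(w)$. By Lemma~\ref{lem:cutoff}(i), we have $u\ne v$ and
\[
y_{uw}=c_w+s_w\le y_{vw}+\theta\beta .
\]
The pair $(v,w)$ is admissible and $w$ is unmarked, so $(u,w)$ is admissible too. Moreover, $x_{uw}=c_u+s_u<t+h$, so $u$ lists $w$. If $u$ is marked, then (a) holds.

Suppose that $u$ is unmarked. Since $w$ is unmarked, the displayed inequality forces $y_{uw}<y_{vw}$. Hence $(u,w)$ is live. Every woman before $w$ on the list of $u$ has score below $x_{uw}-\theta h\le c_u$. So $u\in A$ presses $N(u)$, and he presses $\suc(u)$ unless $\suc(u)=w$. Thus (b) holds, which proves the claim. Lemma~\ref{lem:trap} now gives $|S|>L\rho/2$.

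\medskip\noindent\emph{Step 3: counting high cutoffs.}
The cutoff of every man in $A$ exceeds the score of his first entry. So all men in $A\setminus R(h/\ell^9)$ are low. By construction, every man in $A$ is connected within $A$ to a root, and the roots lie in $R(h/\ell^9)$. Hence each component of $A\setminus R(h/\ell^9)$ has at most $\ell$ men and is adjacent to a man in $A\cap R(h/\ell^9)$. It follows that
\[
L\rho/2<|S|\le J|A|\le J(1+2J^2\ell)\,|R(h/\ell^9)|.
\]
Since $h/\ell^9\ge t/\ell^{13}$ and $J^3\ell=o(\sqrt L)$, the lemma follows.
\end{proof}

Each application of Lemma~\ref{lem:step} loses a polylogarithmic factor in the cutoff and gains a much larger factor in the number of men. We now iterate it. Let $\mathcal T=\{e^jn^{-1/2}:j\in\mathbb Z\}$.

\begin{theorem}[Avalanche]\label{thm:avalanche}
W.h.p.\ the following holds for every certificate and every $t\in\mathcal T$ with $\lambda(t)\ge\Lambda$. If $|R(t)|\ge2k$, and at most $|R(t)|$ agents have $d_a\ge\lambda(t)/\Lambda$, then $\avg(M)>nt/\Lambda$.
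\end{theorem}
\begin{proof}
Let $I=\lceil2\sqrt\ell\rceil$ and $t_i=t/\ell^{13i}$ for $0\le i\le I$. Since $\ell^{13I}L^5\le\Lambda$, we have $\lambda(t_i)/L^5\ge\lambda(t)/\Lambda\ge1$. There are $O(\ell^{3/2})$ such values $t_i$ over all $t$, so w.h.p.\ Lemma~\ref{lem:step} holds for all of them.

If $|R(t_i)|\le n/L^4$ for all $i\le I$, then induction gives $|R(t_I)|\ge L^{I/2}\ge n$, a contradiction. So $|R(t_i)|>n/L^4$ for some $i$. At least half of these men are matched, as $k\le n^{1-\varepsilon}$. By Lemma~\ref{lem:regular}, each matched one has rank at least $nt_i/2$. Therefore $\avg(M)\ge nt_i/(4L^4)>nt/\Lambda$.
\end{proof}

\section{The Trade-Off Between Swaps and Ranks}\label{sec:tradeoff}

We now show that the single men start an avalanche unless the budget is large.

\subsection{The Effect of High Cutoffs on Other Men}

Given a certificate and $t\in[1/n,1]$, a \emph{$t$-load} is a set $A$ of men with weights $\gamma_u$ such that $t\le\gamma_u\le c_u$ and $\Gamma=\sum_{u\in A}\gamma_u\ge1$. We call $\Gamma$ its \emph{weight}. For example, the single men form a $1$-load of weight $k$. The next lemma is the converse of the calculation in Example~\ref{ex:intro}.

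\begin{lemma}\label{lem:load}
W.h.p.\ the following holds for every certificate and every $t$-load of weight $\Gamma$. Call $\tau\in\{e^{-j/\ell}:j\in\mathbb N\}$ \emph{usable} if $\ell^8/(nt)\le\tau\le1/(\ell\Gamma)$ and at most $\Gamma n\tau/\ell^3$ women have $d_w\ge n\tau/(2\ell)$. Then there are disjoint sets $B_\tau$ of matched men, one for each usable $\tau$, and numbers $z_u\le x_{uM(u)}$, such that
\[
\frac1{\ell n\tau}\le z_u\le\frac{\ell}{n\tau}\quad\text{for all }u\in B_\tau,\qquad\text{and}\qquad\sum_{u\in B_\tau}z_u\ge\Bigl(1-\frac9\ell\Bigr)\frac\Gamma\ell .
\]
\end{lemma}

\begin{proof}
First fix, independently of the scores, a nonempty set $A$, weights $\gamma'_u\in[0,1]\cap n^{-2}\mathbb Z$ with sum $\Gamma'$, and a grid point $\tau\le1/\ell$. Assume that $\Gamma'\tau\le1/\ell$ and $\Gamma'n\tau\ge\ell^8|A|/2$. In particular, $n\tau\ge\ell^8/2$. For each woman $w$, let
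\[
g_w=\min\{y_{uw}:u\in A,\ x_{uw}<\gamma'_u\},\qquad f_w=\min\{x_{uw}:u\notin A,\ y_{uw}\le(1+1/\ell)\tau\},
\]
where an empty minimum is $1$. All these variables are independent. Put $F_w=\min\{n\tau f_w,\ell\}$ if $e^{-1/\ell}\tau<g_w\le\tau$ and $n\tau f_w\ge1/\ell$. Otherwise put $F_w=0$.

On $[0,\tau]$, the distribution function of $g_w$ is $1-\prod_{u\in A}(1-\gamma'_uz)$, and its derivative is at least $(1-1/\ell)\Gamma'$. So the condition on $g_w$ holds with probability at least $(1-2/\ell)\Gamma'\tau/\ell$. For $0\le z\le\ell$,
\[
\Pr[n\tau f_w>z]\ge\bigl(1-(1+1/\ell)z/n\bigr)^{n+k}\ge e^{-(1+2/\ell)z}.
\]
Thus $\min\{n\tau f_w,\ell\}$ has mean at least $1-3/\ell$, and discarding its values below $1/\ell$ costs at most $1/\ell$. Hence $\E\sum_wF_w\ge(1-6/\ell)\Gamma'n\tau/\ell$. As $0\le F_w\le\ell$, the Chernoff bound shows that
\begin{equation}\label{eq:F}
\sum_wF_w\ge(1-7/\ell)\,\Gamma'n\tau/\ell
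\end{equation}
fails with probability at most $\exp(-\Gamma'n\tau/(3\ell^4))\le\exp(-\ell^4|A|/6)$. For each size $|A|$, there are $\exp(O(\ell|A|))$ choices of $A$, the weights and $\tau$. So w.h.p.\ \eqref{eq:F} holds for all choices.

Now take a certificate, a $t$-load and a usable $\tau$. Round the weights down to multiples of $n^{-2}$. Then $\Gamma'\ge(1-1/n)\Gamma$, and $\Gamma n\tau\ge|A|tn\tau\ge\ell^8|A|$. So \eqref{eq:F} applies. Discard the women who are matched to $A$ and those with $d_w\ge n\tau/(2\ell)$. They number at most $(\ell^{-8}+\ell^{-3})\Gamma n\tau$, so the remaining $F_w$ sum to at least $(1-9/\ell)\Gamma n\tau/\ell$.

Let $w$ be a remaining woman with $F_w>0$. Lemma~\ref{lem:cutoff} gives $c_w\le g_w\le\tau$ and $s_w\le\tau/\ell$. Her partner $u=M(w)$ therefore satisfies $y_{uw}\le(1+1/\ell)\tau$, and so $x_{uw}\ge f_w$. Put $u$ into $B_\tau$ with $z_u=F_w/(n\tau)$. The sets $B_\tau$ are disjoint because $g_w$ does not depend on $\tau$.
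\end{proof}

\subsection{Lower Bounds}

The first bound covers global and local budgets at once: many lists must each be changed a lot.

\begin{proposition}\label{prop:many}
Let $\max\{k,\sqrt n\}\le r\le n^{1-\varepsilon}$ and $D=n/(r\Lambda^3)$. W.h.p., in every certificate with $\avg(M)\le r$, at least $kD$ agents have $d_a\ge D$.
\end{proposition}
\begin{proof}
Let $X=\{a:d_a\ge D\}$, and suppose that $|X|<kD$. Note that $D\ge1$. Choose $t\in\mathcal T$ with $\Lambda r\le nt<e\Lambda r$. Then $\lambda(t)=1/t\ge\Lambda D$.

Choose a grid point $\tau$ with $1/(2\ell^2t)\le n\tau\le1/(\ell^2t)$. Then $n\tau\ge\Lambda D$ and $\tau\le1/(\ell k)$, so $\tau$ is usable for the load of the single men. Lemma~\ref{lem:load} gives at least $kn\tau/(2\ell^2)\ge3kD$ men with $x_{uM(u)}\ge\ell t$. Those outside $X$ have $ns_u\le2D+2\ell^4\le nt$, and so they lie in $R(t)$. Thus $|R(t)|\ge2kD\ge\max\{2k,|X|\}$. Theorem~\ref{thm:avalanche} gives $\avg(M)>nt/\Lambda\ge r$, a contradiction.
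\end{proof}

The second bound gives the leading constant. If the budget falls short of the cost in Example~\ref{ex:intro}, then the unpaid part forms a new load, which grows until it starts an avalanche.

\begin{proposition}\label{prop:sharp}
Let $k\le r\le\sqrt n$. W.h.p., every certificate with $\avg(M)\le r$ satisfies
\[
\sum_ad_a>kn\bigl(\ln(\sqrt n/r)-10\,\ell^{5/6}\bigr).
\]
\end{proposition}
\begin{proof}
Suppose that $d=\sum_ad_a$ is at most the stated bound. In particular, $d\le kn\ell$ and $\ln(\sqrt n/r)\ge10\ell^{5/6}$. Put $t_{\min}=\Lambda^3r/n$. For $t_{\min}\le t\le n^{-1/2}$, define
\[
\Gamma(t)=\sum_{u\in R(t)}\min\{c_u,n^{-1/2}\}.
\]

\paragraph{An upper bound on $\Gamma(t)$.}
Let $t\in\mathcal T$ with $\Lambda r/n\le t\le n^{-1/2}$. Then $\lambda(t)=nt\ge\Lambda$, and at most $d\Lambda/(nt)$ agents have $d_a\ge\lambda(t)/\Lambda$. Since $\avg(M)\le nt/\Lambda$, Theorem~\ref{thm:avalanche} implies
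\[
|R(t)|\le\max\{2k,d\Lambda/(nt)\}\le k\ell\Lambda/t .
\]
Group the terms of $\Gamma(t)$ by the largest point of $\mathcal T$ not exceeding them. There are at most $\ell$ groups, so
\begin{equation}\label{eq:cap}
\Gamma(t)\le ek\ell^2\Lambda\le k\Lambda^2\qquad\text{for all }t\in[t_{\min},n^{-1/2}].
\end{equation}

\paragraph{A growth inequality.}
Let $t_{\min}\le t'\le t\le n^{-1/2}$. We claim that every $t$-load of weight $\Gamma\in[k,k\Lambda^2]$ satisfies
\begin{equation}\label{eq:growth}
\Gamma(t')+d/n\ge\Gamma\cdot\bigl(\ln(t/t')-11\ln\ell\bigr).
\end{equation}
We may assume that the right-hand side is positive. Consider the grid points $\tau$ with $\ell^8/t\le n\tau\le1/(\ell^2t')$. There are at least $\ell(\ln(t/t')-10\ln\ell)-1$ of them, and they are all usable. Indeed, $\tau\le1/(\ell^2\Lambda^3r)\le1/(\ell\Gamma)$. Also $(n\tau)^2\ge\ell^{16}n$, so the number of women with $d_w\ge n\tau/(2\ell)$ is at most $2\ell d/(n\tau)\le\Gamma n\tau/\ell^3$.

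Every man in the sets $B_\tau$ of Lemma~\ref{lem:load} has $\ell t'\le z_u\le n^{-1/2}$. By Lemma~\ref{lem:cutoff}(ii),
\[
z_u\le\min\{c_u,n^{-1/2}\}+(1+2/\ell)\,d_u/n+2\ell^4/n .
\]
The last term is at most $t'\le z_u/\ell$. So is the first term if $u\notin R(t')$. Summing over all these men gives
\[
(1-2/\ell)(1-9/\ell)\,\Gamma\cdot\bigl(\ln(t/t')-10\ln\ell-1/\ell\bigr)\le\Gamma(t')+(1+2/\ell)\,d/n .
\]
Since $\ln(t/t')\le\ell$ and $d/n\le\ell\Gamma$, this implies \eqref{eq:growth}.

\paragraph{The contradiction.}
Let $I=\lceil2\ell^{2/3}\rceil$, and put $t_i=(r/n)\exp(3\ell^{5/6}-i\ell^{1/6})$ for $0\le i\le I$. All $t_i$ lie in $[t_{\min},n^{-1/2}]$. The single men form an $n^{-1/2}$-load of weight $k$. By \eqref{eq:growth} and the assumption on $d$,
\[
\Gamma(t_0)\ge k\bigl(\ln(\sqrt n/r)-3\ell^{5/6}-11\ln\ell\bigr)-d/n\ge6k\ell^{5/6}.
\]
Suppose that $i<I$ and $\Gamma(t_i)\ge6k\ell^{5/6}$. Then $d/n\le\frac16\ell^{1/6}\Gamma(t_i)$. The set $R(t_i)$ with weights $\min\{c_u,n^{-1/2}\}$ is a $t_i$-load, and \eqref{eq:cap} allows us to apply \eqref{eq:growth} to it. We obtain
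\[
\Gamma(t_{i+1})\ge\Gamma(t_i)\bigl(\tfrac56\ell^{1/6}-11\ln\ell\bigr)\ge e\,\Gamma(t_i).
\]
By induction, $\Gamma(t_I)>ke^I\ge k\Lambda^2$. This contradicts \eqref{eq:cap}.
\end{proof}

When the target rank is below the imbalance, a direct argument suffices.

\begin{proposition}\label{prop:large}
Let $1\le r\le k/C$. W.h.p., in every certificate with $\avg(M)\le r$, at least $0.3n$ women have $d_w\ge n/(300r)$.
\end{proposition}
\begin{proof}
Fix $k$ men. A woman gives all of them scores above $10/k$ with probability at most $e^{-10}$. So at least $n/10$ women do this with probability at most $2^ne^{-n}$. There are $e^{o(n)}$ sets of $k$ men. Hence w.h.p., in every certificate, at least $0.9n$ women have $c_w\le10/k\le1/(200r)$.

Also, w.h.p.\ at most $n/10$ pairs satisfy both $\rk_u(w)\le2r$ and $y_{uw}\le1/(100r)$, since their number is binomial with mean at most $0.06n$. At least $n/2$ matched men have rank at most $2r$. So at least $0.3n$ women have slack at least $1/(200r)$. Now apply Lemma~\ref{lem:cutoff}(ii).
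\end{proof}

\subsection{The Optimal Budgets}

We can now prove our main result.

\begin{theorem}\label{thm:main}
Fix $\varepsilon\in(0,\frac12)$ and let $C=2000$. Consider $n$ women and $n+k$ men with independent uniformly random complete lists, where $1\le k\le n^{1-\varepsilon}$. Let $C\ln n\le r\le n^{1-\varepsilon}$. W.h.p.\ the following hold.
\begin{enumerate}[(i)]
\item If $Ck\ln n\le r\le\sqrt n$, then
\[
\dG(r)=kn\bigl(\ln(\sqrt n/r)+O(\ln^{5/6}n)\bigr)\qquad\text{and}\qquad\dL(r)=n^{1/2+o(1)}.
\]
\item If $r\ge\max\{k,\sqrt n\}$, then $\dG(r)=k\,n^{2+o(1)}/r^2$ and $\dL(r)=n^{1+o(1)}/r$.
\item If $r\le k/C$, then $\dG(r)=n^{2+o(1)}/r$ and $\dL(r)=n^{1+o(1)}/r$.
\end{enumerate}
In particular, if $k=1$ and $C\ln n\le r\le n^{o(1)}$, then $\dG(r)=(\frac12+o(1))\,n\ln n$.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:upper}(ii) gives the upper bounds in~(i), and Theorem~\ref{thm:upper}(i) gives those in (ii) and~(iii). In~(i), the global lower bound is Proposition~\ref{prop:sharp}. The local one follows from $\dL(r)\ge\dL(\sqrt n)$ and Proposition~\ref{prop:many}. The lower bounds in (ii) and (iii) follow from Propositions~\ref{prop:many} and~\ref{prop:large}, respectively.
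\end{proof}

Finally, we return to the egalitarian cost, the measure of welfare used in~\cite{CSS19}.

\begin{corollary}\label{cor:egal}
Let $k=1$ and fix $\delta>0$. W.h.p., the least egalitarian cost is $n^{\max\{2-\delta/2,\,3/2\}+o(1)}$ among globally $n^\delta$-nearly stable matchings, and $n^{\max\{2-\delta,\,3/2\}+o(1)}$ among locally $n^\delta$-nearly stable matchings.
\end{corollary}
\begin{proof}
Let $\alpha=\max\{1-\delta/2,\frac12\}$ in the global case, and $\alpha=\max\{1-\delta,\frac12\}$ in the local case. Apply Theorem~\ref{thm:upper}(i) with $r=\ell^2n^\alpha$ and a small $\varepsilon$. The resulting matching respects the budget, and its cost is $O(nr+n^2\ell/r)=n^{1+\alpha+o(1)}$.

If $\alpha>\frac12$, then Theorem~\ref{thm:main}(ii) shows, for every fixed $\alpha'\in(\frac12,\alpha)$, that the budget does not suffice for $\avg(M)\le n^{\alpha'}$. If $\alpha=\frac12$, note that the expected number of pairs in which both ranks are below $\sqrt n/\ell$ is $O(n/\ell^2)$. So w.h.p.\ every matching that covers $W$ costs at least $n^{3/2}/(2\ell)$.
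\end{proof}

\section{Conclusion and Open Questions}

We have described the trade-off between near stability and the welfare of the long side in uniformly random unbalanced markets. Although one extra agent suffices to cause the effect of competition, it takes about $\frac12n\ln n$ swaps to reverse it. In the range where we obtain the leading constant, a planner with full knowledge of the preferences cannot do asymptotically better than to find a willing partner for each woman who likes a single man.

Several questions remain. First, apart from the global bound in Theorem~\ref{thm:main}(i) for $r\le n^{1/2-\varepsilon}$, our bounds are in general tight only up to a factor $\exp(O(\ln^{2/3}n))$. Is $\dG(r)=\Theta(n^2/r^2)$ for $k=1$ and $\sqrt n\le r\le n^{1-\varepsilon}$? At which local budget, up to a constant factor, does the jump occur? Second, our proofs need very large $n$, and they say nothing about markets of practical size. Finally, we use uniformity to make the steps along successors almost exactly critical. It would be interesting to know whether avalanches persist under correlated preferences or in many-to-one markets.

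\end{document}
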